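# The Number of Agents Needed for Detail-Free Peer Prediction with Heterogeneous Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A detail-free peer prediction mechanism has to learn how to score reports from the reports themselves. For $m$ heterogeneous tasks and $n$ signals, Mandal et al. (2016) do this with order $n\log m$ agents per task. We determine how far this number can be reduced when agents draw independent signals from unknown task-specific distributions and use one strategy across tasks. We study mechanisms with payments in $[0,1]$ under which no joint misreport gains more than $\varepsilon$, and which keep a constant margin over uninformed reporting wherever the mechanism of Mandal et al. does. For $m\ge n^{\Omega(1)}$, small fixed $\varepsilon$ and large $n$, the threshold for the existence of such a mechanism with $q\ge2$ agents per task is
$$q\sqrt m=n^{1-2^{-\Theta(1/\varepsilon)}}.$$
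In particular, two agents need a nearly quadratic number of tasks.

## 1 Introduction

Peer prediction rewards information that cannot be verified, by comparing the reports of different agents. On a maps platform, for example, users answer questions about places, and each question has its own distribution of answers.

The *correlated-agreement heterogeneous* (CAH) mechanism of Mandal, Leifer, Parkes, Pickard and Shnayder (2016) was designed for such tasks. Its detail-free version estimates the distribution of every task. Their Theorem 4 states that order $n\varepsilon^{-2}\log m$ agents per task keep the gain from joint misreports below $\varepsilon$.

It is not clear that a mechanism needs to learn this much. When $m=n$, $O(\log n)$ signals per task suffice to test whether the task distributions are identical or far apart (Levi, Ron and Rubinfeld 2013; Diakonikolas and Kane 2016). One could hope to pay agents for passing such a test. But agents can merge signals, and this can make a test easier to pass.

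We show that no design avoids this obstacle. In the model of Section 2, every $\varepsilon$-truthful mechanism with bounded payments and a constant margin needs $q\sqrt m\ge n^{1-O(\varepsilon)}$ for large $n$ (Theorem 1). When $m=n$, this is nearly $\sqrt n$ agents per task.

When $m\ge n^{\Omega(1)}$, we also find how the exponent depends on $\varepsilon$. If $q\sqrt m=n^{1-\delta}$, the best ratio of margin to manipulation gain is between $\log_2(1/\delta)-O(1)$ and $2\log_2(1/\delta)+O(1)$ (Theorems 1 and 8). Finally, $q\sqrt m\ge1500\,n/\varepsilon^2$ suffices for all values of the parameters (Theorem 10). Thus the bound of Mandal et al. can be improved by a factor $\sqrt m\log m$, and, as $\varepsilon\to0$, by no further fixed power of $n$.

### 1.1 Related Work

Dasgupta and Ghosh (2013) introduced the device of rewarding agreement on one task and penalizing agreement across tasks. Shnayder et al. (2016) extended it to many signals, and Kong and Schoenebeck (2019) connected truthfulness to data processing. Shnayder et al. and Schoenebeck and Yu (2021) give upper bounds on the number of identically distributed tasks needed for approximate truthfulness. Mandal et al. remark that repeating a task type $m'$ times saves a factor $\sqrt{m'}$ in agents. Our saving needs no repeated types.

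For two agents and identically distributed tasks, $2n$ tasks suffice for exact truthfulness (Kong 2020). Kong (2026) shows that $2n$ are necessary, following the binary case of Aznag et al. (2026). These results ask only for a nonzero expected payment. Our lower bound asks for a constant margin, but allows approximate truthfulness and many agents. We know of no earlier superlinear lower bound of this kind. Kong's (2026) argument also splits a signal into unused signals, as ours does.

Our mechanism uses the square-root normalization of Kamble et al. (2015), whose analysis takes the number of identically distributed tasks to infinity. Our quantity $\Gamma$ is a centered form of their agreement measure.

Moment matching is a standard route to statistical lower bounds (Valiant and Valiant 2011; Wu and Yang 2016). Canonne et al. (2022) show that $s<n$ samples can separate distance $\theta$ from distance roughly $\theta^2s/n$, and essentially no better. This quadratic gap underlies both of our bounds, although we do not invoke their theorems. The new step in the lower bound is to alternate moment matching with strategic merging, so that each squaring costs the mechanism one $\varepsilon$.

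## 2 Detail-Free Peer Prediction with Heterogeneous Tasks

There are $m\ge3$ tasks, $q\ge2$ agents and $n$ signals. An *instance* $P=(P_1,\dots,P_m)$ gives each task a distribution on signals. On task $k$, every agent who invests effort receives a draw from $P_k$, and all draws are independent.

This is the large-population model of exchangeable agents, conditioned on the state of each task. If each $P_k$ is itself drawn from a prior, signals become correlated, and our guarantees apply to every realization. Our lower bound applies to any model that contains these instances.

As in Mandal et al., an agent uses one strategy on all tasks. A *strategy* is a row-stochastic matrix $F$, applied independently to each signal, so that reports on task $k$ have distribution $P_kF$. It is *uninformed* if its rows are equal. We write $\mathbf F=(F_1,\dots,F_q)$ for a profile and $\mathbb I$ for the truthful profile.

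A *mechanism* maps the $mq$ reports to a payment in $[0,1]$ for each agent, without access to $P$. A randomized payment can be replaced by its mean. Let $E_a(P,\mathbf F)$ be the expected payment to agent $a$.

**Definition 2.1** ($\varepsilon$-Truthful). A mechanism is *$\varepsilon$-truthful* if $E_a(P,\mathbf F)\le E_a(P,\mathbb I)+\varepsilon$ for all $a$, $P$ and $\mathbf F$.

### 2.1 Delta Matrices and Margins

A constant payment satisfies this definition, so we also require an incentive for effort. We take CAH as the benchmark. Its delta matrices and its truthful payment are
$$\Delta_b(i,j)=P_b(i)P_b(j)-\frac{1}{(m-1)(m-2)}\sum_{\substack{l,l'\ne b\\ l\ne l'}}P_l(i)P_{l'}(j),$$
$$V(P)=\frac1m\sum_{b}\sum_{i,j}\max\{0,\Delta_b(i,j)\}.$$
The inner sum is a total variation distance, so $V(P)\in[0,1]$. CAH pays zero in expectation when all agents are uninformed.

**Definition 2.2** (Margin). A mechanism has *collective margin $g$ at level $\gamma$* if $E_a(P,\mathbb I)\ge E_a(P,\mathbf F)+g$ for every $a$, whenever $V(P)\ge\gamma$ and all strategies in $\mathbf F$ are uninformed. It has *individual margin $g$* if this holds whenever $V(P)\ge\gamma$ and $F_a$ is uninformed.

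CAH, given $P$ and rescaled to $[0,1]$, has collective margin $\gamma/2$. Our lower bound assumes only a collective margin. Our main mechanism achieves an individual margin.

**Example 1** (Merging signals creates evidence). Let $m=\sqrt n$ and $q=n^{0.4}$. Take a blank signal and $n$ further signals, dealt at random among the tasks, $\sqrt n$ to each. A task shows each of its own signals with probability $1/n$, and is otherwise blank.

Truthful agents make about $n^{0.4}$ non-blank reports, all distinct with high probability. Uninformed agents can imitate this. If the agents instead merge the signals of each task into one, they produce order $n^{0.3}$ non-blank agreements, all within tasks. A mechanism that rewards this evidence therefore rewards merging.

## 3 The Lower Bound

**Theorem 1.** *Fix $\alpha\in[0,1]$, $\delta\in(0,1/4]$ and $\gamma\in(0,1)$. Suppose that $m\ge n^\alpha$ and $q\sqrt m\le n^{1-\delta}$. Every $\varepsilon$-truthful mechanism with collective margin $g$ at level $\gamma$ satisfies*
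$$g\le\Big(2\log_2\frac1\delta+\frac5{\alpha+\delta}\Big)\varepsilon+o(1)\qquad(n\to\infty).$$
*This holds even if both properties are required only for profiles in which all agents use the same strategy.*

We build a chain from instances with $V\ge\gamma$ to an instance with identical tasks. Its links alternate between two kinds. The first concentrates many faint signals into a few strong ones, in a way that the mechanism cannot detect. The second splits the strong signals into faint ones again. Agents can undo the split, so it lowers the truthful payment by at most $\varepsilon$.

In this section, constants may depend on $\alpha,\delta,\gamma$, but not on $m$, $q$ or the mechanism. "With overwhelming probability" (w.o.p.) means with probability $1-n^{-\omega(1)}$.

### 3.1 Random Instances

Let $\eta$ and $\kappa$ be the largest powers of two with $\eta\le\delta/2$ and $\kappa\le\min\{(\alpha+\delta)/2,1/8\}$. Then $\eta\le\kappa$.

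By leaving $o(n)$ signals unused and renaming $n$, we may assume that the signals are a blank $0$ and *labels* $1,\dots,n$, where $n^\eta$ is an integer. We still have $m\ge n^\alpha$ and $q\sqrt m=O(n^{1-\delta})$. Let $u$ be uniform on the labels, and let $e_0$ be the point mass at the blank.

A *feature* of *kind* $(x,d,p)$, where $x>0$, $d\in\mathbb N$ and $0<p\le1$, consists of the following independent objects:

- $d$ independent uniform labels. With $\nu$ their empirical distribution, set $\psi=xd(\nu-u)$.
- For each task $k$, a mean-zero variable $\zeta_k$ supported on the two roots of $\zeta^2=\zeta+p$.

The roots lie in $[-p,0)$ and $(1,1+p]$. The feature is *present* on task $k$ if $\zeta_k>0$. This has probability at most $p$, and at least $p-O(p^2)$.

The moments $\mathrm m_r(p)=\mathbf E\,\zeta_k^r$ satisfy $\mathrm m_0=1$, $\mathrm m_1=0$ and $\mathrm m_{r+2}=\mathrm m_{r+1}+p\,\mathrm m_r$. So for $r\ge2$, $\mathrm m_r$ is a polynomial in $p$ of degree at most $r/2$, with no constant term, and $0\le\mathrm m_r\le2^rp$.

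An *ensemble* $\lambda$ is a finitely supported nonnegative measure on kinds. It has *size* $(G,x,d,p)$ if its mass is $O(G)$ and the coordinates of its kinds are $O(x)$, $O(d)$ and $O(p)$. For each kind, independently draw a Poisson number of features, with mean given by $\lambda$. For $W\in(0,1]$, define the random array $P(W,\lambda)$ by
$$P_k=(1-W)e_0+Wu+\sum_{\text{features }c}\zeta_{ck}\,\psi_c .$$
Each $P_k$ sums to one. The array is *valid* if all its entries are nonnegative.

Let $f(P)=E_1(P,\mathbb I)$ for valid $P$, and $f(P)=0$ otherwise. Put $U(W,\lambda)=\mathbf Ef(P(W,\lambda))$.

### 3.2 The Schedule

Define integers $D_1,\dots,D_L$ by letting $\log_nD_j$ run through
$$\eta,\ 2\eta,\ 4\eta,\dots,\kappa/2,\quad\underbrace{\kappa,\dots,\kappa}_{1/\kappa-2},\quad\kappa/2,\dots,2\eta,\ \eta .$$
The outer parts are empty if $\eta=\kappa$. The length is
$$L=2\log_2(\kappa/\eta)+1/\kappa-2\le2\log_2(1/\delta)+5/(\alpha+\delta).$$
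Let $Q_j=D_1\cdots D_j$ and $Q_0=1$. Summing the geometric series gives
$$D_j\le n^\eta Q_{j-1},\qquad D_jQ_j\le n^{1-\eta},\qquad Q_L=n^{1-2\eta}.\tag{1}$$
Since $\kappa\le1/8$, it also gives
$$D_{j+1}<D_j\ \Longrightarrow\ D_{j+1}^2=D_j\ \text{ and }\ Q_j\ge\sqrt n\,D_j^2.\tag{2}$$

Let $K=n^{\eta/(2L+6)}$. For $1\le j\le L$ set
$$G_j=\frac n{KD_j},\qquad x_j=\frac{K^{j+3}}n,\qquad p_j=\frac1{K^{2j+4}Q_j},\qquad W_j=\frac1{K^jQ_j}.$$
We use a *concentrated* size $\mathsf a_j=(G_j,x_jD_j,1,p_j)$ and a *split* size $\mathsf b_j=(G_j,x_j,D_j,p_j)$.

To start the chain, fix $\gamma'\in(\gamma,1)$ and let $W_0=1$. Let $B_0$ put mass $G_0=nK$ on the single kind $(x_0,1,p_0)=(K/n,\,1,\,\gamma'/K^2)$.

For $j\ge1$ we have $qx_jD_j=O(K^{j+3}n^{-\delta/2})$ and
$$\tau_j:=mp_j(qx_jD_j)^2=O\big(n^{-2\delta}K^2D_j^2/Q_j\big).\tag{3}$$
By (1), every kind in an ensemble of size $\mathsf a_j$ or $\mathsf b_j$ therefore satisfies
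$$qxd=O(1/K),\qquad mp(qxd)^2=O(1/K^2).\tag{4}$$
The kind in $B_0$ satisfies (4) as well.

### 3.3 The Chain

An ensemble is *admissible at stage $j$* if it is at most $B+A$, where

- $B=B_0$ if $j=0$, and $B$ has size $\mathsf b_j$ otherwise;
- $A$ has size $\mathsf a_{j+1}$, with $A=0$ if $j=L$.

The following five lemmas are proved in the Appendix.

**Lemma 2.** *Let $\lambda$ be admissible at stage $j$. W.o.p., $P(W_j,\lambda)$ is valid, and it remains valid after adding one more feature of any given kind in $B+A$, whatever values that feature's $\zeta_k$ take.*

**Lemma 3.** *If $C$ has size $\mathsf a_1$, then with probability $1-o(1)$ the array $P(1,B_0+C)$ is valid and has $V\ge\gamma$.*

Fix an integer constant $R$ with $K^R\ge n^3$. Define
$$\mathcal I=\{(r,v,t)\in\mathbb N^3:2\le r\le R,\ 1\le v,t\le r/2\},\qquad\mu_{rvt}(\lambda)=\int x^rd^vp^t\,\mathrm d\lambda .$$

**Lemma 4.** *If $\lambda+\lambda'$ is admissible at stage $j$, then*
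$$|U(W_j,\lambda)-U(W_j,\lambda')|=O\Big(\sum_{(r,v,t)\in\mathcal I}q^rm^t\,|\mu_{rvt}(\lambda)-\mu_{rvt}(\lambda')|\Big)+o(1).$$

**Lemma 5** (Concentrating). *Let $B_j$ have size $\mathsf b_j$, or be $B_0$ if $j=0$. For $j<L$, there are ensembles $A_{j+1}$ and $C_{j+1}$ of size $\mathsf a_{j+1}$ such that*
$$U(W_j,B_j+C_{j+1})=U(W_j,A_{j+1})+o(1).$$
*For $j=L$, this holds with $A_{L+1}=C_{L+1}=0$.*

**Lemma 6** (Splitting). *Let $1\le j\le L$, and let $A_j$ have size $\mathsf a_j$. Let $B_j$ be its image under $(x,d,p)\mapsto(4xd/D_j,\,D_j,\,p)$, which has size $\mathsf b_j$. For every $C$ of size $\mathsf a_{j+1}$ (with $C=0$ if $j=L$),*
$$U(W_{j-1},A_j)\le U(W_j,B_j+C)+\varepsilon+o(1).$$

*Proof of Theorem 1.* Starting from $B_0$, use Lemmas 5 and 6 alternately to define $(A_1,C_1)$, $B_1$, $(A_2,C_2)$, and so on up to $B_L$. For $1\le j\le L$, they give
$$U(W_{j-1},B_{j-1}+C_j)\le U(W_j,B_j+C_{j+1})+\varepsilon+o(1).$$
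Summing, and applying the last part of Lemma 5,
$$U(1,B_0+C_1)\le U(W_L,0)+L\varepsilon+o(1).$$
On any instance, agent 1 receives exactly $U(W_L,0)$ if everyone reports uninformed draws from $(1-W_L)e_0+W_Lu$. The margin and Lemma 3 therefore give $U(1,B_0+C_1)\ge U(W_L,0)+g-o(1)$. Hence $g\le L\varepsilon+o(1)$. ∎

## 4 The Square-Root Correlated-Agreement Mechanism

The mechanism is built around the quantity
$$\Gamma(P)=\sum_i\sigma_i,\qquad\sigma_i^2=\frac1{m(m-1)}\sum_{k\ne l}\big(P_k(i)-P_l(i)\big)^2 .$$
Each $\sigma_i$ is a seminorm of the vector $(P_k(i))_k$, so applying a strategy cannot increase $\Gamma$. Total variation is convex, and subadditive on products. Hence $V(P)$ is at most the average of $\|P_k-P_l\|_1$ over $k\ne l$, and so $V(P)\le\Gamma(P)$.

Let $w=\lfloor q/2\rfloor$, $M=\lfloor m/2\rfloor$ and $s=w\sqrt M\ge q\sqrt m/6$. Fix a round-robin schedule on the tasks. It has at most $m$ *rounds*, each consisting of $M$ disjoint pairs, and every pair of tasks occurs exactly once. A bar denotes an average over rounds.

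**Algorithm 1** (Payment to agent $a$)

*Require:* reports $r^b_k$ and thresholds $\theta_1>\dots>\theta_J$.

1. Fix disjoint teams $\mathcal A\ni a$ and $\mathcal B$, of $w$ agents each.
2. In each round, with pairs $(k_j,l_j)_{j\le M}$, set
$$Y_{bji}=\mathbf 1[r^b_{k_j}=i]-\mathbf 1[r^b_{l_j}=i],\qquad N_i=\sum_j\sum_{b\in\mathcal A,\,c\in\mathcal B}|Y_{bji}Y_{cji}|.$$
3. For $b\in\mathcal A$, with $0/0=0$, set
$$T_{bj}=\frac ws\sum_i\sum_{c\in\mathcal B}\frac{Y_{bji}Y_{cji}}{\sqrt{N_i}},\qquad T_b=\sum_jT_{bj},\qquad S_b=\Big(\sum_jT_{bj}^2\Big)^{1/2}.$$
Let $T=\frac1w\sum_{b\in\mathcal A}T_b$.
4. Agent $a$ *passes* if $\bar T_a>2\sqrt{\ln m}\,\bar S_a$.
5. Pay $\frac1J\#\{\ell:\bar T\ge\theta_\ell\}$ if $a$ passes, and $0$ otherwise.

We call a nonzero product $Y_{bji}Y_{cji}$ a *collision*. It is $+1$ for an agreement on the same task and $-1$ for an agreement across the two paired tasks.

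**Lemma 7.** *Let $\Lambda=n/s+5(1+\Gamma)$.*

1. *Under every profile, $\mathbf E\bar T\le\Gamma$ and $\operatorname{Var}\bar T\le16\Lambda/s$.*
2. *Under $\mathbb I$, $\mathbf E\bar T_a=\mathbf E\bar T\ge\Gamma^2/\Lambda$. Each of $\operatorname{Var}\bar T$, $\operatorname{Var}\bar T_a$ and $\mathbf E\bar S_a^2$ is at most $16\Lambda/\sqrt M$.*
3. *An uninformed agent passes with probability at most $1/m$, whatever strategies the others use.*

*Proof.* See Appendix A.6. ∎

### 4.1 Truthfulness and Margin

Lemma 7 says that a manipulation can at best move the statistic from about $\Gamma^2s/n$ to $\Gamma$. We space the thresholds so that this move crosses at most one of them.

**Theorem 8.** *Fix $\alpha\in(0,1]$, $\delta\in(0,\alpha/16]$ and $\gamma\in(0,1)$. Let $J=\lfloor\log_2(\alpha/\delta)\rfloor-3$ and $\theta_\ell=n^{-2\delta(2^\ell-1)}$. If $m\ge n^\alpha$ and $q\sqrt m\ge n^{1-\delta}$, then as $n\to\infty$, Algorithm 1 is $(1/J+o(1))$-truthful and has individual margin $1-o(1)$ at level $\gamma$.*

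*Proof.* We have $\theta_0=1$, $\theta_{\ell+1}=n^{-2\delta}\theta_\ell^2$, $\theta_J\ge n^{2\delta-\alpha/4}$ and $\Lambda=O(n^\delta(1+\Gamma))$. We make two claims, both uniform in $P$.

*Claim (i). If $1\le\ell\le J$ and $\Gamma\le\theta_\ell/2$, then $\Pr(\bar T\ge\theta_\ell)=o(1)$ under every profile.*

By Lemma 7(1) and Chebyshev's inequality, this probability is $O(n^{2\delta-1}/\theta_J^2)=o(1)$.

*Claim (ii). If $0\le\ell<J$ and $\Gamma\ge\min\{\gamma,1/2\}\,\theta_\ell$, then under $\mathbb I$, with probability $1-o(1)$, agent $a$ passes and $\bar T\ge\theta_{\ell+1}$.*

Since $\Gamma/(1+\Gamma)=\Omega(\theta_\ell)$, the common mean $\mu$ of $\bar T$ and $\bar T_a$ satisfies
$$\mu\ge\Gamma^2/\Lambda=\Omega\big(n^{\delta}\theta_{\ell+1}(1+\Gamma)\big).$$
So $\mu^2=\Omega(n^{6\delta-\alpha/2}(1+\Gamma))$. On the other hand,
$$\frac{\Lambda\ln m}{\sqrt M}=O\big(n^{\delta-\alpha/2}(1+\Gamma)\ln n\big)=o(\mu^2).$$
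By Lemma 7(2) and the inequalities of Chebyshev and Markov, with probability $1-o(1)$ both $\bar T$ and $\bar T_a$ are at least $\mu/2$, and $2\sqrt{\ln m}\,\bar S_a<\mu/2$. This proves (ii).

Now let $\ell\in\{1,\dots,J\}$ be the least index with $\Gamma>\theta_\ell/2$, and let $\ell=J+1$ if there is none. By (i), every profile pays at most $(J-\ell+1)/J+o(1)$. By (ii), the truthful profile pays at least $(J-\ell)/J-o(1)$; this is trivial for $\ell\ge J$. The difference is at most $1/J+o(1)$.

If $V(P)\ge\gamma$, then (ii) applies with $\ell=0$, and truthful reporting pays $1-o(1)$. An uninformed agent receives at most $1/m$, by Lemma 7(3). ∎

**Corollary 9.** *Fix $\alpha\in(0,1]$ and $g,\gamma\in(0,1)$. There are constants $c,C>0$ such that the following holds for every sufficiently small $\varepsilon>0$, all sufficiently large $n$, and all $m\ge n^\alpha$.*

- *If $q\sqrt m\le n^{1-C2^{-g/(2\varepsilon)}}$, no $\varepsilon$-truthful mechanism has collective margin $g$ at level $\gamma$.*
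- *If $q\sqrt m\ge n^{1-c2^{-g/\varepsilon}}$, some $\varepsilon$-truthful mechanism has individual margin $g$ at level $\gamma$.*

*Proof.* For the first part, apply Theorem 1 with $\delta=C2^{-g/(2\varepsilon)}$, where $2\log_2C>5/\alpha$. For the second, take $J=\lfloor g/\varepsilon\rfloor+1$ and $\delta=\alpha2^{-J-3}$ in Theorem 8, and multiply the payments by a constant slightly larger than $g$. Then $c=\alpha/16$ works. ∎

### 4.2 A Bound for All Numbers of Signals

The preceding results are asymptotic in $n$. A simpler rule gives a collective margin for all parameters. In each round, let $Z_i=\sum_j\sum_{b\in\mathcal A,c\in\mathcal B}Y_{bji}Y_{cji}$, and put
$$\hat\Gamma=\frac1s\sum_i\sqrt{|\bar Z_i|}.$$

**Theorem 10.** *If $q\sqrt m\ge1500\,n/\varepsilon^2$, then paying every agent $\min\{1,\hat\Gamma\}$ is $\varepsilon$-truthful. On every instance, the truthful profile pays at least $V(P)-\varepsilon$ more than any profile in which all agents are uninformed.*

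*Proof.* See Appendix A.7. ∎

## 5 Conclusions

For heterogeneous tasks and conditionally independent signals, the resource that governs detail-free peer prediction is $q\sqrt m$. To keep a constant fraction of the incentive of CAH with a small manipulation gain, this quantity must be nearly $n$. That can be far more than is needed to detect that the tasks differ.

Three questions remain open. The first is the factor of two between the exponents in Corollary 9. The second is the exact dependence on $\varepsilon$ when $m=n^{o(1)}$, or when $\varepsilon$ shrinks with $n$. The third is whether the upper bounds have analogues when agents can tailor their strategies to task types.

## References

Aznag, A.; Bowers, R.; Cummings, R.; Hartline, J.; vonAllmen, M.; and Waggoner, B. 2026. Sample complexity of peer prediction. arXiv:2608.16838.

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

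Canonne, C.; Jain, A.; Kamath, G.; and Li, J. 2022. The price of tolerance in distribution testing. *COLT*.

Dasgupta, A., and Ghosh, A. 2013. Crowdsourced judgement elicitation with endogenous proficiency. *WWW*.

Diakonikolas, I., and Kane, D. 2016. A new approach for testing properties of discrete distributions. *FOCS*.

Kamble, V.; Marn, D.; Shah, N.; Parekh, A.; and Ramchandran, K. 2015. A truth serum for large-scale evaluations. arXiv:1507.07045.

Kong, Y. 2020. Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*.

Kong, Y. 2026. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225.

Kong, Y., and Schoenebeck, G. 2019. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM TEAC* 7(1).

Levi, R.; Ron, D.; and Rubinfeld, R. 2013. Testing properties of collections of distributions. *Theory of Computing* 9.

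Mandal, D.; Leifer, M.; Parkes, D. C.; Pickard, G.; and Shnayder, V. 2016. Peer prediction with heterogeneous tasks. arXiv:1612.00928.

Schoenebeck, G., and Yu, F.-Y. 2021. Learning and strongly truthful multi-task peer prediction: A variational approach. *ITCS*.

Shnayder, V.; Agarwal, A.; Frongillo, R.; and Parkes, D. C. 2016. Informed truthfulness in multi-task peer prediction. *EC*.

Valiant, G., and Valiant, P. 2011. Estimating the unseen. *STOC*.

Wu, Y., and Yang, P. 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62(6).

## Appendix

Since $m\le n^2$ in Section 3, union bounds over tasks, labels and polynomially many features preserve overwhelming probability.

### A.1 Proof of Lemma 2

Write $(G,x,d,p)$ for either $\mathsf b_j$ (with $j\ge1$) or $\mathsf a_{j+1}$. By (1) and the choice of $K$,
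$$\sqrt n\le G\le n/d,\qquad xd\le W_j/K,\qquad nxp\le W_j/K .$$
For an ensemble of this size, Chernoff bounds show that w.o.p.:

- there are $O(G)$ features;
- no label is drawn more than $\log^2n$ times;
- no task has more than $(1+Gp)\log^2n$ present features.

A present feature lowers $P_k(i)$ by $O(xd/n)$. An absent feature lowers it by $O(px)$ for each time it drew label $i$. The total decrease is therefore
$$O(\log^2n)\big((1+Gp)xd/n+px\big)=o(W_j/n).$$
The same bound holds with one more feature, whether it is present or absent.

Now consider the features drawn from an ensemble that is at most $B_0$. Their contribution to $P_k(i)$ is
$$x_0\sum_{c\text{ with label }i}\zeta_{ck}-\frac{x_0}n\sum_c\zeta_{ck}.$$
W.o.p., each label belongs to at most $(1+o(1))K$ of these features. So the absent ones subtract at most $(1+o(1))Kx_0p_0=(\gamma'+o(1))/n$ from the first term. Also, $x_0\sum_c\zeta_{ck}$ is a sum of $O(nK)$ independent centered terms of size $O(K/n)$. It is $o(1)$ w.o.p., by Hoeffding's inequality. One more feature lowers $P_k(i)$ by $o(1/n)$.

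In every case, the total decrease is less than the background mass $W_j/n$. Features do not affect the blank. ∎

### A.2 Proof of Lemma 3

Let $S_b$ be the set of labels of the $B_0$-features present on task $b$. W.o.p. there are $(\gamma'+o(1))n/K$ such features. By A.1, the background covers all negative contributions, so each of these features contributes at least $x_0=K/n$ to $P_b(S_b)$. Hence $P_b(S_b)\ge\gamma'-o(1)$ for all $b$.

For $l\ne b$, the variables $\zeta_{cl}$ are centered and independent of $S_b$ and of the labels. So $\mathbf EP_l(S_b)=\mathbf E|S_b|/n=O(1/K)$. Invalid arrays contribute $o(1)$ to this expectation, since they have probability $n^{-\omega(1)}$ and $\|P_l\|_1$ has a polynomially bounded second moment. By Markov's inequality, the average of $P_l(S_b)$ over $l\ne b$ is $o(1)$ with probability $1-o(1)$.

Finally, testing the total variation distance on the event that the first signal lies in $S_b$ gives
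$$V(P)\ge\frac1m\sum_b\Big(P_b(S_b)-\frac1{m-1}\sum_{l\ne b}P_l(S_b)\Big)\ge\gamma'-o(1).\qquad∎$$

### A.3 Proof of Lemma 4

Extend the expected payment to all real arrays as the polynomial
$$\tilde f(P)=\sum_{\mathbf r}\mathrm{pay}_1(\mathbf r)\prod_{k,b}P_k(r_k^b).$$
It equals $f$ on valid arrays.

*Adding one feature.* Fix a valid $P$, and a feature $\phi=(\zeta_k\psi)_k$ of kind $(x,d,p)$. Expand $\tilde f(P+\phi)$ according to the set $\Sigma$ of slots $(k,b)$ that take the factor $\zeta_k\psi$ in place of $P_k$. Let $\Sigma$ have $r_k$ slots on task $k$, and $r$ slots in total. Then
$$\mathbf E_\zeta\tilde f(P+\phi)=\sum_\Sigma\Big(\prod_k\mathrm m_{r_k}(p)\Big)\langle g_\Sigma,\psi^{\otimes r}\rangle .\tag{5}$$
Here $g_\Sigma$ is the payment averaged, under $P$, over the slots outside $\Sigma$. It takes values in $[0,1]$.

We have $\|\psi\|_1\le2xd$. If each term of (5) is multiplied by $K^{|\Sigma|}$, the sum of the absolute values is at most
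$$\Big(1+p\sum_{r\ge2}\frac{(4qxdK)^r}{r!}\Big)^m=O(1),$$
by (4). So, for every choice of labels, (5) is $O(1)$, and the terms with $|\Sigma|>R$ total $O(K^{-R})$.

Next take $1\le r\le R$, and average over the labels $X_1,\dots,X_d$. Write $\psi=x\sum_h(e_{X_h}-u)$, where $e_i$ is the point mass at $i$. Expand $\psi^{\otimes r}$ over the maps $\Sigma\to\{1,\dots,d\}$, and group these maps by the partition of $\Sigma$ that they induce. A partition with a singleton block contributes zero, since $e_{X_h}-u$ is centered. A partition with $v$ blocks arises from $d(d-1)\cdots(d-v+1)$ maps. Therefore $\mathbf E\langle g_\Sigma,\psi^{\otimes r}\rangle$ is $x^r$ times a polynomial in $d$. This polynomial has degree at most $r/2$, no constant term, and coefficients $O(1)$ that do not depend on the kind.

The product $\prod_k\mathrm m_{r_k}(p)$ contains $p^t$ only if $t\le r/2$ and $\Sigma$ meets at most $t$ tasks. There are $O(q^rm^t)$ such sets of size $r$. The empty set contributes $f(P)$. Hence
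$$\mathbf E_\phi\tilde f(P+\phi)-f(P)=\sum_{\mathcal I}c_{rvt}(P)\,x^rd^vp^t+O(K^{-R}),\tag{6}$$
where $c_{rvt}(P)=O(q^rm^t)$ does not depend on the kind.

*Interpolating.* For $y\in[0,1]$, let $\lambda_y=(1-y)\lambda+y\lambda'$ and $P^y=P(W_j,\lambda_y)$. For a Poisson variable $N$, the derivative of $\mathbf Eh(N)$ with respect to the mean is $\mathbf E[h(N+1)-h(N)]$. Applying this to each kind,
$$\frac{\mathrm d}{\mathrm dy}U(W_j,\lambda_y)=\int\mathbf E\big[f(P^y+\phi)-f(P^y)\big]\,\mathrm d(\lambda'-\lambda),$$
where $\phi$ is an independent feature of the kind being integrated.

The good event of Lemma 2 depends only on $P^y$ and the labels of $\phi$. On that event, $f(P^y+\phi)=\tilde f(P^y+\phi)$. Off it, we use $0\le f\le1$, and the fact that (5) is $O(1)$ whenever $P^y$ is valid. So the integrand equals the expectation of (6), restricted to valid $P^y$, up to an error $n^{-\omega(1)}$.

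The ensembles have mass $O(nK)$, and $K^{-R}\le n^{-3}$. The errors therefore sum to $o(1)$, and integrating over $y$ proves the lemma. ∎

### A.4 Proof of Lemma 5

First let $j<L$, and write $(G,h,1,p)$ for $\mathsf a_{j+1}$. Call a triple in $\mathcal I$ *unmatched* if $j\ge1$, $D_{j+1}<D_j$ and $t\ge2$. Call it *matched* otherwise. We claim that
$$\mu_{rvt}(B_j)=O(Gh^rp^t)\quad\text{for every matched triple.}\tag{7}$$

For $j=0$, the ratio of $\mu_{rvt}(B_0)$ to $Gh^rp^t$ is at most $K^{2-3r+4t}D_1^{1-r+t}\le1$.

For $j\ge1$, the ratio is at most a constant times
$$\frac{G_jx_j^rD_j^vp_j^t}{Gh^rp^t}=K^{2t-r}\,\frac{D_j^{\,v-1}}{D_{j+1}^{\,r-t-1}} .$$
If $D_{j+1}\ge D_j$, this is at most $1$, because $2t\le r$ and $v+t\le r$. Otherwise $t=1$, and by (2) it equals $K^{2-r}D_{j+1}^{2v-r}\le1$. This proves (7).

Consider the grid of kinds $(i_1h,\,i_2,\,i_3p)$ with $i_1,i_2,i_3\in\{1,\dots,R\}$. The matrix $(i^r)_{1\le i,r\le R}$ is invertible, and so is its third tensor power. Hence there is a signed measure on the grid with any prescribed moments $\mu_{rvt}$, for $1\le r,v,t\le R$. Prescribe $\mu_{rvt}(B_j)$ for matched triples and zero for all others. By (7), the weights are $O(G)$.

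Let $A_{j+1}$ and $C_{j+1}$ be the positive and negative parts of this measure. Both have size $\mathsf a_{j+1}$. The moments in $\mathcal I$ of $B_j+C_{j+1}$ and $A_{j+1}$ agree, except at unmatched triples, where they differ by $\mu_{rvt}(B_j)$.

For $j\ge1$ and any triple in $\mathcal I$, we have $r\ge2t$, $v\le r-1$ and $qx_jD_j\le1$. Therefore
$$q^rm^t\mu_{rvt}(B_j)=O\big(G_j\tau_j^{\,t}/D_j\big).\tag{8}$$
For an unmatched triple, (2) and (3) bound this by $O(n\tau_j^2)=O(K^4n^{-4\delta})=o(1)$. Lemma 4 now gives the claim for $j<L$.

For $j=L$, (1) and (3) bound (8) by $O(Kn^{1-2\delta}/Q_L)=O(Kn^{2\eta-2\delta})=o(1)$ for every triple. Lemma 4 applies with $\lambda'=0$. ∎

### A.5 Proof of Lemma 6

Write $D=D_j$. Couple $P=P(W_{j-1},A_j)$ and $P'=P(W_j,B_j+C)$ as follows. Each feature $c$ of $A_j$ has a copy in $B_j$, with the same variables $\zeta_{ck}$ and with $D$ fresh labels. If these labels have empirical distribution $\nu'_c$, the copy has $\psi'_c=4x_cd_c(\nu_c'-u)$. Both arrays are valid w.o.p., by Lemma 2. We construct a strategy $F$ with $P'_kF=P_k$ for all $k$.

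W.o.p., the construction of $P'$ draws $O(n/K)$ labels. So the set $Z$ of labels that it never draws has $|Z|\ge n/2$.

Let $\Pi_c$ be the set of labels drawn by the copy of $c$ that are drawn only once in all of $P'$. Reveal the draws of this copy last, one at a time. Each repeats an earlier draw with probability $O(1/K)$, and each repeat spoils at most two of its draws. Since $D\ge n^\eta$, w.o.p. $|\Pi_c|\ge D/2$ for every $c$.

With sums over the features of $A_j$, define
$$\rho=\frac D{4|Z|}\sum_c\nu_c,\qquad\omega=\rho+(1-\|\rho\|_1)u .$$
W.o.p., $\|\rho\|_1=O(1/K)$ and $\sum_c\nu_c(i)\le\log^2n$ for all $i$. Thus $\omega$ is a probability vector, and $u/2\le\omega\le KD\,u$. Define the rows of $F$ by
$$F(i)=\begin{cases}\omega+\dfrac D{4|\Pi_c|}(\nu_c-u),&i\in\Pi_c,\\[6pt]u,&i\in Z,\\[2pt]\omega,&\text{any other label }i,\end{cases}$$
$$F(0)=\frac{(1-W_{j-1})e_0+W_{j-1}u-W_j\omega}{1-W_j}.$$
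Every row is a probability vector. For $i\in\Pi_c$, this follows from $\omega\ge u/2$ and $|\Pi_c|\ge D/2$. For the blank, it follows from $W_{j-1}=KD\,W_j$.

Since $u=\omega-\frac D{4|Z|}\sum_c(\nu_c-u)$, the deviations of the rows from $\omega$ cancel over the labels. So $uF=\omega$. We conclude the following.

- The background $(1-W_j)e_0+W_ju$ is mapped to $(1-W_{j-1})e_0+W_{j-1}u$.
- Each copy has $\nu'_cF=\omega+\frac14(\nu_c-u)$, so $\psi'_cF=\psi_c$.
- Every label of a feature of $C$ has row $\omega$, so that feature's $\psi$ is mapped to zero.

Hence $P'_kF=P_k$ for all $k$. By $\varepsilon$-truthfulness,
$$f(P)=E_1\big(P',(F,\dots,F)\big)\le f(P')+\varepsilon$$
w.o.p. Taking expectations proves the lemma. ∎

### A.6 Proof of Lemma 7

All norms here are Euclidean. Let $\sigma_i^b$ be the value of $\sigma_i$ for the instance $(P_kF_b)_k$, and let $v_{bi}=(\mathbf EY_{bji})_j$. The average of $\|v_{bi}\|^2$ over rounds is $M(\sigma_i^b)^2$, and $\sum_i\sigma^b_i\le\Gamma$.

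Let $H_{ji}=\sum_{b\in\mathcal A\cup\mathcal B}|Y_{bji}|$. In every round,
$$\|(\mathbf EH_{ji})_j\|\le\beta_i:=\sqrt2\sum_{b\in\mathcal A\cup\mathcal B}\big\|\big((P_kF_b)(i)\big)_k\big\| .$$
The norm of $(P_k(i))_k$ is at most $\sqrt m\,(\sigma_i+\frac1m\sum_kP_k(i))$. Applying a strategy cannot increase the sum of these norms over $i$. Since $m\le3M$,
$$\sum_i\beta_i\le2\sqrt2\,w\sqrt m\,(1+\Gamma)\le5s(1+\Gamma).\tag{9}$$

*Means.* Fix a round and a signal $i$, and drop the index $i$. We have $T=\frac1s\sum_iZ_i/\sqrt{N_i}$, with $Z_i$ as in Section 4.2. The $Y_{bj}$ are independent, and $N$ depends only on their absolute values. So
$$\mathbf E\frac Z{\sqrt N}=\sum_{j,\,b\in\mathcal A,\,c\in\mathcal B}v_b(j)\,v_c(j)\ \mathbf E\Big[N^{-1/2}\ \Big|\ |Y_{bj}|=|Y_{cj}|=1\Big].\tag{10}$$

Define $\tilde N$ like $N$, with each $|Y_{bj}|$ replaced by an independent Bernoulli variable of mean $|v_b(j)|\le\mathbf E|Y_{bj}|$. This replacement can only increase the conditional expectations in (10). The same identity, applied to $\tilde N/\sqrt{\tilde N}$, then bounds (10) by
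$$\mathbf E\sqrt{\tilde N}\le\Big(\sum_{b\in\mathcal A,\,c\in\mathcal B}\|v_b\|\|v_c\|\Big)^{1/2}\le\frac12\sum_{b\in\mathcal A\cup\mathcal B}\|v_b\| .$$
Summing over $i$ and averaging over rounds gives $\mathbf E\bar T\le w\sqrt M\,\Gamma/s=\Gamma$.

Under $\mathbb I$, all the vectors $v_b$ are equal, so every term of (10) is nonnegative. The conditional mean of $N$ is at most
$$\sum_{j'\ne j}(\mathbf EH_{j'})^2+(1+\mathbf EH_j)^2\le(1+\beta_i)^2 .$$
By Jensen's inequality, Cauchy–Schwarz and (9),
$$\mathbf E\bar T\ge s\sum_i\frac{\sigma_i^2}{1+\beta_i}\ge\frac{s\,\Gamma^2}{n+5s(1+\Gamma)}=\frac{\Gamma^2}{\Lambda}.$$
By symmetry within $\mathcal A$, $\mathbf E\bar T_a=\mathbf E\bar T$.

*Variances.* Fix a round. A *block* $e=(b,j)$ consists of agent $b$'s two reports on pair $j$. Blocks are independent. We use the Efron–Stein inequality (Boucheron, Lugosi and Massart 2013): $\operatorname{Var}X\le\sum_e\mathbf E(X-X_e)^2$, where $X_e$ is any function of the blocks other than $e$. We obtain $X_e$ by setting the variables $Y$ of block $e$ to zero.

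Give each collision on signal $i$ its signed weight $\pm N_i^{-1/2}$. Deleting $h$ of these collisions changes the weights by at most $2h/\sqrt{N_i}$ in $\ell_1$. Let $h_{ei}$ be the number of collisions on $i$ that involve block $e$, and let $\Phi_e=\sum_i2h_{ei}/\sqrt{N_i}$. This sum has at most two nonzero terms. Also $h_{ei}\le\max_jH_{ji}$ and $\sum_eh_{ei}=2N_i$. So
$$\sum_e\Phi_e^2\le16\sum_i\max_jH_{ji}.$$
Each $H_{ji}$ is a sum of independent Bernoulli variables, so $\mathbf E[H_{ji}(H_{ji}-1)]\le(\mathbf EH_{ji})^2$. It follows that
$$\mathbf E\max_jH_{ji}\le1+\Big(\sum_j\mathbf E\,H_{ji}(H_{ji}-1)\Big)^{1/2}\le1+\beta_i .$$
By (9), $\mathbf E\sum_e\Phi_e^2\le16s\Lambda$.

Deleting block $e$ changes $T$ by at most $\Phi_e/s$. Hence $\operatorname{Var}T\le16\Lambda/s\le16\Lambda/\sqrt M$.

The same deletion changes $(T_b)_{b\in\mathcal A}$ by at most $w\Phi_e/s$ in $\ell_1$. Moreover, $|T_{bj}|\le w\Phi_{(b,j)}/s$. So $\sum_b\operatorname{Var}T_b$ and $\sum_b\mathbf ES_b^2$ are both at most $16w^2\Lambda/s$. Under $\mathbb I$ the agents in $\mathcal A$ are symmetric, and each term is at most $16w\Lambda/s=16\Lambda/\sqrt M$. By convexity, all these bounds survive averaging over rounds.

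*Uninformed agents.* If $a$ is uninformed, swapping her two reports on pair $j$ preserves the joint distribution of all reports. The swap negates $T_{aj}$, and leaves every $N_i$ and every other $T_{aj'}$ unchanged. So, given their absolute values, the nonzero $T_{aj}$ have independent uniform signs. By Hoeffding's inequality, $\Pr(T_a>2\sqrt{\ln m}\,S_a)\le m^{-2}$ in each round. Passing requires this event in at least one of at most $m$ rounds. ∎

### A.7 Proof of Theorem 10

Keep the notation of A.6, and let $y_i=\frac12\sqrt M\sum_{b\in\mathcal A\cup\mathcal B}\sigma_i^b$. Then $\sum_iy_i\le s\Gamma$, and $y_i=s\sigma_i$ under $\mathbb I$.

In each round, $Z_i=\sum_j\xi_j\xi_j'$, where $\xi_j$ and $\xi'_j$ are the sums of $Y_{bji}$ over the two teams. These variables are independent, with variances at most $\mathbf EH_{ji}\le\beta_i$. The root mean squares over rounds of $\|\mathbf E\xi\|$ and $\|\mathbf E\xi'\|$ sum to at most $2y_i$. Therefore
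$$|\mathbf E\bar Z_i|\le y_i^2,\qquad\operatorname{Var}\bar Z_i\le\beta_i^2+4\beta_iy_i^2,$$
and $\mathbf E\bar Z_i=y_i^2$ under $\mathbb I$.

Under every profile, it follows that $\mathbf E|\bar Z_i|\le(y_i+\sqrt{\beta_i})^2$. Hence $\mathbf E\sqrt{|\bar Z_i|}\le y_i+\sqrt{\beta_i}$.

Under $\mathbb I$, we use
$$\big|\sqrt{|z|}-y\big|\le\min\big\{|z-y^2|^{1/2},\ |z-y^2|/y\big\}.$$
Taking the first bound when $y_i\le\sqrt{\beta_i}$, and the second otherwise, gives $\mathbf E\big|\sqrt{|\bar Z_i|}-y_i\big|\le3\sqrt{\beta_i}$.

Put $\varepsilon'=\sqrt{5n/s}$, which is at most $\varepsilon/7$. By (9), $\frac1s\sum_i\sqrt{\beta_i}\le\varepsilon'\sqrt{1+\Gamma}$. So every profile pays at most $\min\{1,\Gamma\}+\sqrt2\,\varepsilon'$.

The truthful profile has $\mathbf E|\hat\Gamma-\Gamma|\le3\varepsilon'\sqrt{1+\Gamma}$, and it pays at least $\min\{1,\Gamma\}-3\sqrt3\,\varepsilon'$. For $\Gamma\le2$ this is immediate. For $\Gamma>2$, it follows from
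$$\Pr(\hat\Gamma<1)\le\frac{3\varepsilon'\sqrt{1+\Gamma}}{\Gamma-1}\le3\sqrt3\,\varepsilon'.$$
Since $3\sqrt3+\sqrt2<7$, the mechanism is $\varepsilon$-truthful.

When all agents are uninformed, the payment does not depend on $P$. Evaluating it on an instance with $\Gamma=0$ shows that it is at most $\varepsilon'$. The margin follows from $V\le\min\{1,\Gamma\}$. ∎
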